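# Spectral Thompson sampling is nearly Bayes-optimal on every graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a spectral bandit, the arms are the nodes of a graph and the mean reward varies slowly along the edges. Known guarantees measure the difficulty of the problem by an effective dimension. We compare directly with the best possible policy. Suppose that the reward function is drawn from the Gaussian prior defined by the graph Laplacian. We prove that SpectralTS, run without variance inflation, has Bayes regret within a polylogarithmic factor of that of the Bayes-optimal policy. The factor depends only on the number of nodes and the horizon. It is the same for every graph, all edge weights, and every noise level. The proof combines a revealment inequality for adaptive Gaussian experiments with the maximum principle on graphs. When arbitrary prior means are allowed, we also find the exact limit of the phenomenon: the guarantee holds on all graphs for the $\beta$-th power of the regularized Laplacian if and only if $\beta\le1$.

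## 1. Introduction

A similarity graph lets a learner generalize from a few items to many. Valko et al. (2014) and Kocák et al. (2014, 2020) built a bandit model on this idea. A recommender picks one of $N$ nodes in each of $T$ rounds, and neighboring nodes have similar expected ratings. Their algorithms regularize with the graph Laplacian, and their regret bounds replace $N$ with an *effective dimension* $d$ computed from its eigenvalues.

These bounds do not say whether an algorithm makes full use of a given graph. The effective dimension measures the cost of learning the reward everywhere, whereas a good policy may discard most of the graph after a few pulls. A policy that plans ahead can also pull a poor node because it is informative about the good ones. Thompson sampling does not do this, and in linear bandits it can lose a great deal as a result (Lattimore and Szepesvári, 2017; Russo and Van Roy, 2018). Hubs and bridges look like informative nodes of just this kind.

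We show that planning gains little on any graph. The Laplacian penalty corresponds to a Gaussian prior, from which SpectralTS starts. Under this prior, the Bayes regret $R_T$ of SpectralTS and the smallest Bayes regret $R_T^\star$ of any policy satisfy

$$R_T\le C\log^{13}(eNT)\,R_T^\star$$

with a universal constant $C$ (Theorem 3). The competitor knows $T$ and has unlimited computation. SpectralTS does not know $T$ and solves one sparse linear system per round.

Consequently, every Bayes regret bound for any algorithm on any graph also holds for SpectralTS, up to this factor. On the unweighted path with $T\le N$, for example, its total regret is that of polylogarithmically many blind pulls (Section 7).

The result depends on the first-order form of the penalty. For any power of the Laplacian above one, Thompson sampling can be polynomially worse than optimal on two cliques joined by a bridge (Theorem 5).

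## 2. Setting

Let $\mathcal L$ be the Laplacian of a weighted undirected graph on $N\ge2$ nodes. The reward function $f\in\mathbb R^N$ is drawn once from a known prior $\mathcal N(\mu,\Lambda^{-1})$. The main case is $\mu=0$ and $\Lambda=\mathcal L+\lambda I$ with $\lambda>0$.

In round $t$, a policy chooses a node $a_t$ using past observations and independent randomness. It then observes $Y_t=f(a_t)+\xi_t$, where the $\xi_t$ are independent standard normal variables. Any other noise variance reduces to this case by rescaling the rewards, which multiplies $\Lambda$ by a constant.

Let $a_\star$ be the almost surely unique maximizer of $f$, and let $\Delta(a)=f(a_\star)-f(a)$. The *Bayes regret* of a policy is $\mathbb E\sum_{t\le T}\Delta(a_t)$. We write $R_T^\star$ for its infimum over all policies, and set

$$D=\max_{u,v}\sqrt{\operatorname{Var}(f(u)-f(v))},\qquad \ell=\log(eNT).$$

We call $D$ the *diameter* of the prior. The letter $C$ denotes a universal constant that may change between occurrences.

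## 3. Related work

Kocák et al. (2020) prove regret bounds of $\widetilde O(d\sqrt T)$ for SpectralUCB and SpectralTS and of $\widetilde O(\sqrt{dT})$ for an elimination algorithm. They also prove a lower bound of $\Omega(\sqrt{dT})$ on disjoint unions of cliques. Their upper bounds hold for each fixed $f$ of bounded norm. Ours averages over the prior and is tight on each graph up to logarithms, so neither result implies the other.

For Gaussian priors, Russo and Van Roy (2014) bound the Bayes regret of Thompson sampling (Thompson, 1933) by $\widetilde O(\sqrt{T\gamma_T})$, where $\gamma_T$ is the information gain of Srinivas et al. (2010). Zhu et al. (2026) improve the dependence on the scale of the prior in linear bandits. Ma and Scarlett (2026) give worst-case lower bounds of nearly the order $\sqrt{T\gamma_T}$ for general kernels, but the Bayes regret can be polynomially smaller. Its order is known for particular priors: asymptotically for independent arms (Lai, 1987), for smooth processes on an interval (Scarlett, 2018), and for Brownian motion (Wang et al., 2022).

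**Comparison with the optimal policy.** For independent arms, the discounted problem is solved by an index policy (Gittins, 1979), and the finite-horizon *reward* can be approximated within a constant factor (Guha and Munagala, 2013). The closest result to ours is by Sellke and Valiant (2026), who prove a conjecture of Guha and Munagala (2014). They show that, with independent arms, Thompson sampling pulls a suboptimal arm at most twice as often in expectation as any other policy. We treat regret and correlated arms, at the price of a larger factor. The usual route to such guarantees, adaptive submodularity, fails for Gaussian process optimization (Wüthrich et al., 2021).

**Techniques.** Lemma 8 carries the revealment inequality of Schramm and Steif (2010), and its proof, over to Gaussian measurements. Our use of noise stability and Hermite truncation is in the spirit of Klivans et al. (2008) and Chatterjee (2014). The harmonic structure of graph priors is central to semi-supervised learning (Zhu et al., 2003), and Ma et al. (2013) use the sign structure of the Laplacian to analyze greedy active learning.

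## 4. Graph priors

### 4.1 Smooth random functions

**Definition 1.** A **graph prior** is a law $\mathcal N(\mu,\Lambda^{-1})$ where $\mu$ is arbitrary and $\Lambda$ is positive definite with $\Lambda_{vv}\ge\sum_{u\ne v}|\Lambda_{uv}|$ for all $v$.

The class contains $\Lambda=(\mathcal L+\lambda I)^\beta$ for every $0<\beta\le1$. Indeed, write $\mathcal L+\lambda I=c(I-P)$, where $P$ has nonnegative entries and row sums below one. The binomial series gives $(I-P)^\beta=I-\sum_{k\ge1}c_kP^k$ with $c_k\ge0$ and $\sum_k c_k=1$, and this matrix is diagonally dominant.

Pulling a node adds one to a diagonal entry of $\Lambda$. Every posterior of a graph prior is therefore a graph prior, and its diameter is no larger.

### 4.2 The maximum principle

Write $f(v)=\mu_v+\langle x_v,\theta\rangle$ with $\theta\sim\mathcal N(0,I_N)$, so that $\langle x_u,x_v\rangle=(\Lambda^{-1})_{uv}$. Put

$$\sigma_v=\|x_v\|,\qquad s(u,v)=\|x_u-x_v\|.$$

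For a set $B$ of nodes, let $\Pi_B$ be the orthogonal projection onto the span of $\{x_u:u\in B\}$. The following lemma is the only property of graphs that we use.

**Lemma 2.** *For a graph prior, any nodes $a,u,v$, and any nonempty $B$,*

1. $\|\Pi_Bx_a\|\le\max_{u\in B}\sigma_u$;
2. $|\langle x_u,x_a\rangle|\le\sigma_u^2$;
3. $|\langle x_u-x_v,x_a\rangle|\le s(u,v)^2$.

**Proof.** Let $z\neq 0$ be in the range of $\Pi_B$, and let $h(a)=\langle z,x_a\rangle$. Then $\Lambda h$ vanishes outside $B$. We claim that $|h|$ attains its maximum on $B$.

Suppose that the set $S$ of maximizers misses $B$. For $v\in S$, the equation $(\Lambda h)_v=0$ and diagonal dominance force $\Lambda_{vu}=0$ for all $u\notin S$. The nonzero vector $g=h\mathbf 1_S$ then satisfies $g^{\mathsf T}\Lambda g=0$, a contradiction.

Taking $z$ to be a unit vector gives (1). Taking $B=\{u\}$ and $z=x_u$ gives (2). For (3), take $B=\{u,v\}$ and $z=x_u-x_v$. By (2) we have $h(u)\ge0\ge h(v)$, and $h(u)-h(v)=s(u,v)^2$. ∎

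## 5. Algorithm

### 5.1 SpectralTS

> **Algorithm 1: SpectralTS in the node basis**
>
> **Input:** $\mu$ and $\Lambda$. Set $\Lambda_1=\Lambda$ and $g_1=\Lambda\mu$.
>
> **For** $t=1,2,\dots$
> 1. Sample $\widetilde f_t\sim\mathcal N(\Lambda_t^{-1}g_t,\Lambda_t^{-1})$.
> 2. Pull $a_t=\arg\max_v\widetilde f_t(v)$ and observe $Y_t$.
> 3. Set $\Lambda_{t+1}=\Lambda_t+e_{a_t}e_{a_t}^{\mathsf T}$ and $g_{t+1}=g_t+Y_te_{a_t}$.

For $\mu=0$ and $\Lambda=\mathcal L+\lambda I$, this is Algorithm 2 of Kocák et al. (2020) with the sampling scale set to the noise level. Their analysis inflates that scale by a factor of about $\sqrt d$. We write $R_T$ for the Bayes regret of Algorithm 1.

**Theorem 3.** *For every graph prior and every $T\ge1$,*

$$R_T\le C\ell^{13}\left(R_T^\star+\frac DT\right).$$

*If $\mu=0$, then $R_T\le C\ell^{13}R_T^\star$.*

**Remark 4.** The factor does not depend on the edge weights, on $\lambda$, or on the noise level. We have not optimized the exponent or the constant, and both are large. The theorem assumes that the prior and the noise law are correctly specified.

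### 5.2 Smoother priors

Higher powers of the Laplacian are a common way to express more smoothness. The next theorem shows that Theorem 3 extends to none of them.

**Theorem 5.** *For every $\beta>1$ there is $c_\beta>0$ with the following property. For every large even $N$, there are a weighted graph on $N$ nodes, a mean $\mu$, and a horizon $T\le N^\beta/c_\beta$ such that, with $\Lambda=(\mathcal L+I)^\beta$,*

$$R_T\ge c_\beta\frac{N^{(\beta-1)/6}}{\sqrt{\log N}}\left(R_T^\star+\frac DT\right).$$

### 5.3 Scalability

For $\Lambda=\mathcal L+\lambda I$, the algorithm needs no eigenvectors. A vector $\zeta\sim\mathcal N(0,\Lambda_t)$ can be assembled from one normal variable per edge and one per node. Then $\Lambda_t^{-1}(g_t+\zeta)$ is a posterior sample (Papandreou and Yuille, 2010). This system can be solved to high precision in time nearly linear in the size of the graph (Spielman and Teng, 2014).

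## 6. Analysis

We restart the optimal policy from each posterior that SpectralTS reaches. If that policy has low regret over $m$ rounds, it must play close to $a_\star$ (Section 6.2). To do so, it must reduce the variance of the likely maximizers (Section 6.3). By the maximum principle, one round of SpectralTS then shrinks one of two potentials by a fraction of about $1/m$ (Section 6.4). The logarithms of the potentials have a short range, which lets us sum over rounds (Section 6.5).

### 6.1 Preliminaries

Fix $N$, $T$, and the diameter $D$ of the initial prior. Set

$$b=2\sqrt\ell,\qquad \varepsilon=D/T^2,\qquad c_0=2^{-18},\qquad \eta=2^{-49}b^{-4}.$$

A *state* is a graph prior of diameter at most $D$. Until Section 6.5 we work in one fixed state, with the notation of Section 4.2. Let $p_v=\mathbb P(a_\star=v)$ and define

$$r=\mathbb E\langle x_{a_\star},\theta\rangle,\qquad W=\sum_vp_v\sigma_v,\qquad \Psi=\min_o\sum_vp_v\,s(v,o).$$

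Fix a minimizing node $o$, and put $y_v=x_v-x_o$ and $s_v=\|y_v\|$. Averaging over the center shows that $\Psi\le2W$.

SpectralTS draws its action from $p$ independently of $f$. Its expected regret in this state is therefore $\mathbb E[f(a_\star)-\mu_{a_\star}]=r$.

**Lemma 6.** *Let $U,U'$ be random nodes that may depend on $\theta$. For any fixed matrix $Q$ with $\|Q\|\le1$,*

$$\mathbb E\langle Q(x_U-x_{U'}),\theta\rangle\le b\,\mathbb E\|Q(x_U-x_{U'})\|+\varepsilon.$$

**Proof.** The vector $Q(x_U-x_{U'})$ takes at most $N^2$ values $z$. Each satisfies $\mathbb E(\langle z,\theta\rangle-b\|z\|)_+\le De^{-b^2/2}\le\varepsilon/N^2$. ∎

In particular, $r\le b\Psi+\varepsilon$. We call the state **active** if $r\ge\varepsilon/\eta$. In an active state,

$$2\varepsilon\le r\le2b\Psi,\qquad \varepsilon\le2b\eta\Psi\le\Psi.\tag{1}$$

The next lemma measures the progress of SpectralTS. Let $\kappa=\kappa_W+\kappa_\Psi\le 1$, where

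$$\kappa_W=\frac1{2W}\sum_{u,v}\frac{p_up_v\langle x_u,x_v\rangle^2}{(1+\sigma_u^2)\,\sigma_v},\qquad 
\kappa_\Psi=\frac1{2\Psi}\sum_{u}\sum_{v\ne o}\frac{p_up_v\langle x_u,y_v\rangle^2}{(1+\sigma_u^2)\,s_v}.$$

**Lemma 7.** *The values $W',\Psi'$ after one round of SpectralTS satisfy $\mathbb EW'\le(1-\kappa_W)W$ and $\mathbb E\Psi'\le(1-\kappa_\Psi)\Psi$.*

**Proof.** Suppose that $u$ is pulled. Whatever is observed, the posterior standard deviation of $\langle z,\theta\rangle$ for $z\ne0$ is

$$\left(\|z\|^2-\frac{\langle x_u,z\rangle^2}{1+\sigma_u^2}\right)^{1/2}\le\|z\|-\frac{\langle x_u,z\rangle^2}{2(1+\sigma_u^2)\|z\|}.$$

The posterior probability of $a_\star=v$ has mean $p_v$. Take $z=x_v$ for $W'$. For $\Psi'$, keep the old center $o$ and take $z=y_v$. Then average over $u\sim p$. ∎

An *experiment* is an arbitrary policy run for $m$ rounds from the state. Let $U$ be its action in a uniformly random round, and let $H$ consist of its history and that round. The expected number of pulls of $a$ is $n(a)=m\,\mathbb P(U=a)$.

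Given $H$, the vector $\theta$ is Gaussian with covariance $I-\widehat M=(I+\sum_{t\le m}x_{a_t}x_{a_t}^{\mathsf T})^{-1}$. Hence

$$0\preceq\widehat M\preceq I,\qquad \widehat M\preceq\sum_{t\le m}x_{a_t}x_{a_t}^{\mathsf T}.\tag{2}$$

Let $M=\mathbb E\widehat M$ and $\|z\|_M^2=z^{\mathsf T}Mz$. Choose coordinates in which $M=\operatorname{diag}(\delta_1,\dots,\delta_N)$. Let $\widehat F_k$, for $k\in\mathbb N^N$, be the coefficients of a function $F(\theta)$ in the orthonormal Hermite basis, and write $|k|=\sum_ik_i$.

**Lemma 8.** *If $j\ge1$ and $\widehat F_k=0$ whenever $|k|\ne j$, then*

$$\mathbb E\big(\mathbb E[F\mid H]\big)^2\le\sum_k\langle k,\delta\rangle\widehat F_k^2.$$

**Proof.** Write the leading form of $F$ as $\langle A,\theta^{\otimes j}\rangle$ with a symmetric tensor $A$. Then $\mathbb EF^2=j!\|A\|^2$.

Given $H$, we have $\theta=\mathbb E[\theta\mid H]+S^{1/2}Z$, where $S=I-\widehat M$ and $Z$ is standard normal. As a polynomial in $Z$, the function $F$ has leading tensor $(S^{1/2})^{\otimes j}A$, whatever the shift. Keeping only its Hermite component of degree $j$ gives $\operatorname{Var}(F\mid H)\ge j!\langle A,S^{\otimes j}A\rangle$.

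Since $1-\prod_i(1-t_i)\le\sum_it_i$ for $t_i\in[0,1]$, we have $I-S^{\otimes j}\preceq\sum_{i=1}^j I\otimes\dots\otimes\widehat M\otimes\dots\otimes I$, with $\widehat M$ in position $i$. Therefore

$$\mathbb E\big(\mathbb E[F\mid H]\big)^2=\mathbb EF^2-\mathbb E\operatorname{Var}(F\mid H)\le j!\sum_{i_1,\dots,i_j}A_{i_1\dots i_j}^2(\delta_{i_1}+\dots+\delta_{i_j}).$$

Grouping the index tuples by their multiplicities $k$ gives the claim. ∎

### 6.2 Isolation of the best node

A random node with small expected gap must be close to $a_\star$, even if it is chosen with full knowledge of $f$.

**Lemma 9.** *Let the state be active, let $\rho\ge r$, and let $U$ be any random node. If $\mathbb E\Delta(U)\le c_0\rho/b^2$, then $\mathbb E\,s(U,a_\star)\le\rho/(64b)$.*

**Proof.** Put $S=\mathbb E\,s(U,a_\star)$ and $\alpha=1/(640b)$. Let $Z$ be a standard normal vector independent of $(\theta,U)$. Let $f'$ be the reward function with parameter $\sqrt{1-\alpha^2}\,\theta+\alpha Z$. It has the law of $f$, so

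$$2\,\mathbb Ef(a_\star)=2\,\mathbb E\max f'\ge\mathbb Ef'(a_\star)+\mathbb Ef'(U)+\mathbb E|f'(U)-f'(a_\star)|.$$

Conditioning on $(\theta,U)$ shows that the last term is at least $\alpha\sqrt{2/\pi}\,S$. The first two terms sum to

$$2\,\mathbb Ef(a_\star)-\mathbb E\Delta(U)-\big(1-\sqrt{1-\alpha^2}\big)\big(r+\mathbb E\langle x_U,\theta\rangle\big).$$

By Lemma 6, $\mathbb E\langle x_U,\theta\rangle\le r+bS+\varepsilon$. It follows that

$$\alpha\sqrt{2/\pi}\,S\le\mathbb E\Delta(U)+\alpha^2(2r+bS+\varepsilon).$$

Since $\sqrt{2/\pi}-\alpha b\ge1/2$ and $\varepsilon\le r/2$, we get $S\le2\,\mathbb E\Delta(U)/\alpha+5\alpha r\le\rho/(64b)$. ∎

### 6.3 What a good policy has to reveal

Call an experiment **successful** if $\mathbb E\,s(U,a_\star)\le\Psi/32$. By the triangle inequality, a successful experiment satisfies

$$\sum_an(a)s_a=m\,\mathbb E\,s(U,o)\le2m\Psi.\tag{3}$$

The conclusion of the next lemma involves only the average matrix $M$. This is the step that removes the adaptivity of the competitor.

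**Lemma 10.** *For a successful experiment in an active state, and for every $z\in\mathbb R^N$,*

$$\sum_vp_v\|x_v-z\|_M\ge100\,\eta\Psi.$$

**Proof.** Every finite subset of Euclidean space, with the square root of its distance, embeds isometrically in Euclidean space (Schoenberg, 1938). Choose vectors $\psi(v)$ with $\|\psi(u)-\psi(v)\|^2=s(u,v)$, and let $F(\theta)=\psi(a_\star)-\mathbb E\psi(a_\star)$. Write $\|F\|_2^2=\mathbb E\|F\|^2$, and let $a'\sim p$ be independent of $\theta$. Then

$$\|F\|_2^2=\tfrac12\mathbb E\,s(a_\star,a')\ge\frac\Psi2,\qquad 
\|F-\mathbb E[F\mid H]\|_2^2\le\mathbb E\,s(U,a_\star)\le\frac{\|F\|_2^2}{16}.$$

**Splitting the Hermite expansion.** Let $J=2b^2/c_0$ and $q_i=1/J+16J\delta_i$. Write $F=F^{\rm lo}+F^{\rm hi}$, where $F^{\rm lo}$ collects the indices $k$ with $\langle k,q\rangle\le1$. These indices satisfy $|k|\le J$ and $\langle k,\delta\rangle\le1/(16J)$, and $F$ has no constant term.

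Apply Lemma 8 to each coordinate of the part $F_j^{\rm lo}$ of degree $j$. With the Cauchy–Schwarz inequality,

$$\|\mathbb E[F^{\rm lo}\mid H]\|_2\le\sum_{1\le j\le J}\frac{\|F^{\rm lo}_j\|_2}{\sqrt{16J}}\le\frac{\|F\|_2}4.$$

On the other hand, $\|\mathbb E[F\mid H]\|_2\ge\frac34\|F\|_2$. Hence $\|F^{\rm hi}\|_2\ge\|F\|_2/2$.

**Perturbing the parameter.** Let $\theta_i'=e^{-q_i}\theta_i+\sqrt{1-e^{-2q_i}}\,Z_i$ with independent standard normal $Z_i$. Let $a_\star'$ be the best node for $\theta'$. By Mehler's formula,

$$\mathbb E\,s(a_\star,a_\star')=2\sum_k\big(1-e^{-\langle k,q\rangle}\big)\|\widehat F_k\|^2\ge\|F^{\rm hi}\|_2^2\ge\frac\Psi8.$$

Lemma 9 with $\rho=2b\Psi$ therefore forces $\mathbb E\Delta(a_\star')>2c_0\Psi/b$.

**Computing the gap.** Let $\gamma_i=\mathbb E[(x_{a_\star})_i\theta_i]$, so that $\sum_i\gamma_i=r$. The vector $x_{a_\star}$ is a subgradient of the convex function $\theta\mapsto\max f$. Its $i$-th coordinate is thus nondecreasing in $\theta_i$, and $\gamma_i\ge0$.

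Since $\theta'$ has the law of $\theta$ and $\mathbb E[\theta_i\mid\theta']=e^{-q_i}\theta_i'$,

$$\mathbb E\Delta(a_\star')=\sum_i(1-e^{-q_i})\gamma_i\le\sum_i q_i\gamma_i=\frac rJ+16J\,\mathbb E\langle Mx_{a_\star},\theta\rangle.$$

By (1), $r/J\le c_0\Psi/b$. Hence $\mathbb E\langle Mx_{a_\star},\theta\rangle\ge c_0\Psi/(16bJ)=256\,b\eta\Psi$.

Finally, Lemma 6 and $M^2\preceq M$ give

$$\mathbb E\langle Mx_{a_\star},\theta\rangle=\mathbb E\langle M(x_{a_\star}-x_{a'}),\theta\rangle\le2b\sum_vp_v\|x_v-z\|_M+\varepsilon.$$

The claim follows because $\varepsilon\le2b\eta\Psi$. ∎

### 6.4 Comparison with Thompson sampling

So far we have not used the graph. We now bound what any experiment reveals in terms of its cost and of what SpectralTS learns in one round. For $\tau>0$, let $A_\tau=\{v:\sigma_v>\tau\}$ and

$$W_\tau=\sum_{v\in A_\tau}p_v\sigma_v,\qquad 
Q_\tau=\sum_{a:\,\sigma_a>2\eta\tau}n(a)\sigma_a,\qquad 
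G_\tau=\sum_{u,v\in A_\tau}\frac{p_up_v\langle x_u,x_v\rangle^2}{(1+\sigma_u^2)\,\sigma_v}.$$

**Lemma 11.** *Every experiment satisfies*

$$\sum_{v\in A_\tau}p_v\|x_v\|_M\le2\eta W_\tau+2W_\tau^{1/2}\left(Q_\tau G_\tau/\eta\right)^{1/4}.$$

**Proof.** Fix a scale $h\in\{2\tau,4\tau,8\tau,\dots\}$ and define

$$S_h=\{v:h/2<\sigma_v\le h\},\qquad B=\{v:\sigma_v\le\eta h\},\qquad B'=\{v:\sigma_v\le h\}.$$

Let $\Pi=\Pi_{B'}-\Pi_B$, which is an orthogonal projection. Put $M_h=\Pi M\Pi$ and $n_h=\sum_{a\notin B}n(a)$. For $v\in S_h$ we have $x_v=\Pi_Bx_v+\Pi x_v$, so Lemma 2(1) gives

$$\|x_v\|_M\le\eta h+\|x_v\|_{M_h}.\tag{4}$$

We have $\Pi x_a=0$ for $a\in B$. By Lemma 2(1), also $\|\Pi x_a\|\le h$ for every $a$, however large $\sigma_a$ is. Suppose that a run of the experiment makes $k$ pulls outside $B$. By (2), the matrix $\Pi\widehat M\Pi$ has trace at most $kh^2$, rank at most $k$, and eigenvalues in $[0,1]$. Averaging over runs,

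$$\|M_h\|_F^2\le\operatorname{tr}M_h\le n_h\min(1,h^2)\le\frac{2n_hh^2}{1+h^2}.$$

Let $g_h$ be the part of $G_\tau$ with $u,v\in S_h$, and let $X=\sum_{v\in S_h}p_vx_vx_v^{\mathsf T}$. Then $\|X\|_F^2\le h(1+h^2)g_h$, and so

$$\sum_{v\in S_h}p_v\|x_v\|_{M_h}^2=\operatorname{tr}(XM_h)\le(2n_hh^3g_h)^{1/2}.$$

By the Cauchy–Schwarz inequality,

$$\sum_{v\in S_h}p_v\|x_v\|_{M_h}\le\big(h\,p(S_h)\big)^{1/2}(2hn_h)^{1/4}g_h^{1/4}.$$

Summing over scales, we have $\sum_hh\,p(S_h)\le2W_\tau$, $\sum_hhn_h\le2Q_\tau/\eta$, and $\sum_hg_h\le G_\tau$. Hölder's inequality and (4) finish the proof. ∎

**Lemma 12.** *If an active state admits a successful experiment with $m$ rounds, then $D\sqrt m\ge\eta$ and $m\kappa\ge\eta^5$.*

**Proof.** By (2) and Lemma 2(3),

$$\|y_v\|_M\le\sqrt m\,s_v^2.\tag{5}$$

Lemma 10 with $z=x_o$ then gives $100\eta\Psi\le\sqrt m\,D\Psi$, which proves the first claim. For the second, suppose that $m\kappa<\eta^5$. We contradict Lemma 10 in each of two cases.

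**Case 1: $\sigma_o\le10\Psi$.** Take $\tau<\min_v\sigma_v$. From $\sigma_v\le\sigma_o+s_v$ and (3),

$$W_\tau\le11\Psi,\qquad Q_\tau\le12m\Psi,\qquad G_\tau=2\kappa_WW\le22\kappa\Psi.$$

Lemma 11 gives $\sum_vp_v\|x_v\|_M\le22\eta\Psi+27\Psi(m\kappa/\eta)^{1/4}\le49\eta\Psi$. This contradicts Lemma 10 with $z=0$.

**Case 2: $\sigma_o>10\Psi$.** By Markov's inequality, the nodes with $s_v\le2\Psi$ have $p$-mass at least $1/2$. Any two of them satisfy $\langle x_u,x_v\rangle\ge\sigma_o^2/2$ and $\sigma_u,\sigma_v\le1.2\,\sigma_o$. Also $W\le1.1\,\sigma_o$. Hence

$$\kappa_W\ge\frac{\sigma_o^2}{64(1+\sigma_o^2)}.$$

Since $\kappa<1/128$, this implies $\sigma_o^2\le128\kappa$.

Take $\tau=\sigma_o/\eta$. If $v\notin A_\tau$, then $s_v\le2\sigma_o/\eta$, and (5) gives

$$\|y_v\|_M\le \frac{2\sqrt{128m\kappa}}{\eta}\,s_v\le\eta s_v.$$

If $v\in A_\tau$, then $\sigma_o\le\eta\sigma_v$. Thus $\sigma_v/2\le s_v\le2\sigma_v$ and $\|y_v\|_M\le\|x_v\|_M+2\eta s_v$. In particular, $W_\tau\le2\Psi$.

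The sum $Q_\tau$ involves only nodes with $\sigma_a>2\sigma_o$. These have $\sigma_a\le2s_a$, so $Q_\tau\le4m\Psi$ by (3).

By Lemma 2(2), $\langle x_u,x_v\rangle^2\le2\langle x_u,y_v\rangle^2+2\sigma_o^4$. Therefore

$$G_\tau\le8\kappa_\Psi\Psi+2\sigma_o^2W_\tau\le520\,\kappa\Psi.$$

Lemma 11 now gives $\sum_vp_v\|y_v\|_M\le6\eta\Psi+20\Psi(m\kappa/\eta)^{1/4}\le26\eta\Psi$. This contradicts Lemma 10 with $z=x_o$. ∎

### 6.5 Regret bound of SpectralTS

Let $V$ be the optimal Bayes regret over $T$ rounds when the state is used as the prior. Put $\bar\kappa=\kappa$ if the state is active and $D\sqrt T\ge\eta$, and $\bar\kappa=0$ otherwise.

**Lemma 13.** *In every state, $r\le\varepsilon/\eta+C\ell^{11}V(\bar\kappa+1/T)$.*

**Proof.** We may assume that the state is active. Every fixed node $a$ has $\mathbb E\,s(a,a_\star)\ge\Psi>r/(64b)$. By Lemma 9, the first round of any policy then costs at least $c_0r/b^2$, so $V\ge c_0r/b^2$. Consequently,

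$$m:=\left\lceil\frac{2b^2V}{c_0r}\right\rceil\quad\text{satisfies}\quad r\le\frac{3b^2V}{c_0m}.$$

If $m>T$, we are done. Otherwise, take a policy with regret at most $2V$ and stop it after $m$ rounds. This experiment has $\mathbb E\Delta(U)\le2V/m\le c_0r/b^2$. It is successful by Lemma 9 and (1). Lemma 12 gives $1/m\le\bar\kappa/\eta^5$, and $b^2/\eta^5\le C\ell^{11}$. ∎

**Proof of Theorem 3.** A subscript $t$ now refers to the posterior before round $t$ of SpectralTS, and $\mathbb E_t$ is the corresponding conditional expectation. Thus $R_T=\mathbb E\sum_{t\le T}r_t$ and $V_1=R_T^\star$.

**The optimal value is a supermartingale.** The $T$-round regret of a fixed policy is an integrable function of $f$, so its posterior mean is a martingale in $t$. The process $V_t$ is the infimum of these martingales. It is therefore a nonnegative supermartingale, and $\mathbb EV_t\le V_1$.

Always pulling the node with the largest current mean shows that $V_t\le Tr_t\le T(bD+\varepsilon)$. Let $V_t^*=\max_{j\le t}V_j$, with $V_0^*=0$. The maximal inequality $\mathbb P(V_T^*\ge x)\le V_1/x$ yields

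$$\mathbb EV_T^*\le\varepsilon+V_1\log\frac{T(bD+\varepsilon)}\varepsilon\le\varepsilon+C\ell V_1.\tag{6}$$

**The total progress is logarithmic.** We claim that, for every $j\le T$,

$$\mathbb E_j\sum_{t=j}^T\bar\kappa_t\le C\ell.\tag{7}$$

We may assume that $D\sqrt T\ge\eta$. For $Z\in\{W,\Psi\}$, Lemma 7 and Jensen's inequality give

$$\log\left(1+\frac{Z_t}\varepsilon\right)-\mathbb E_t\log\left(1+\frac{Z_{t+1}}\varepsilon\right)\ge\frac{\kappa_{Z,t}Z_t}{Z_t+\varepsilon}.$$

The right side is nonnegative. In an active state it is at least $\kappa_{Z,t}/3$, since $2W_t\ge\Psi_t\ge\varepsilon$.

We always have $\Psi_t\le D$. For $t\ge2$, node $a_1$ has posterior variance at most one, so $W_t\le1+D\le2D\sqrt T/\eta$. Both logarithms are thus at most $C\ell$ from round 2 on. Telescoping, together with $\bar\kappa_1\le1$, proves (7).

**Summation.** By (6) and (7),

$$\mathbb E\sum_{t\le T}V_t\bar\kappa_t\le\mathbb E\sum_{j\le T}(V_j^*-V_{j-1}^*)\,\mathbb E_j\sum_{t=j}^T\bar\kappa_t\le C\ell\,\mathbb EV_T^*\le C\ell^2(V_1+\varepsilon).$$

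Summing Lemma 13 over $t$ now gives

$$R_T\le T\varepsilon/\eta+C\ell^{13}(V_1+\varepsilon)\le C\ell^{13}(R_T^\star+D/T).$$

If $\mu=0$, the first round of any policy costs $\mathbb E\max f\ge D/\sqrt{2\pi}$. The term $D/T$ is then absorbed into $R_T^\star$. ∎

### 6.6 Lower bound for smoother priors

The construction realizes on a graph the informative suboptimal arms of Lattimore and Szepesvári (2017) and Russo and Van Roy (2018).

**Proof of Theorem 5.** In this proof, constants may depend on $\beta$, and $K=N/2-1$ is large. Take two cliques with unit weights, on the node sets $A\cup\{u\}$ and $A'\cup\{u'\}$, where $|A|=|A'|=K$. Join $u$ and $u'$ by an edge of weight $w=K^{(\beta+1)/2}$. Put $g=K^{(\beta-1)/6}$.

Set $\mu=0$ at $u$ and $u'$, and $\mu=-h$ elsewhere. Here $h=C_1\sqrt{(\log K)/K}$ for a large constant $C_1$.

**The spectrum.** The matrix $\mathcal L+I$ has eigenvalue $1$ on the constants. It has eigenvalue $K+2$ on the vectors that sum to zero on each clique and agree at $u$ and $u'$. The remaining plane has the orthonormal basis $(\mathbf 1_A-\mathbf 1_{A'})/\sqrt{2K}$ and $(e_u-e_{u'})/\sqrt2$, in which the matrix is

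$$\begin{pmatrix}2&-\sqrt K\\-\sqrt K&1+K+2w\end{pmatrix}.$$

Its eigenvalues satisfy $\lambda_-\in[1,2]$ and $\lambda_+\ge2w$. The eigenvector for $\lambda_-$ is $(\cos\phi,\sin\phi)$, where

$$\tan\phi=\frac{\sqrt K}{1+K+2w-\lambda_-}\asymp K^{-\beta/2}.$$

Summing over these eigenspaces shows that every node has variance $O(1/K)$. For $C_1$ large, Gaussian tail bounds then give

$$\mathbb P(a_\star\notin\{u,u'\})\le K^{-3\beta},\qquad \mathbb E\big[f(a_\star)-\max(f(u),f(u'))\big]\le K^{-3\beta}.\tag{8}$$

Let $X$ be the average of $f$ on $A$ minus its average on $A'$, and let $Y=f(u)-f(u')$. Let $\zeta$ be the coordinate of $f$ along $(-\sin\phi,\cos\phi)$. Then

$$Y=\sqrt K\tan\phi\cdot X+\frac{\sqrt2\,\zeta}{\cos\phi}.\tag{9}$$

The variable $\zeta$ is centered, with standard deviation at most $w^{-\beta/2}\le K^{-\beta/2}/g$. The variable $Y$ is centered, with standard deviation $\delta\asymp K^{-\beta/2}$. We take $T=\lfloor\delta^{-2}\rfloor\asymp K^\beta$.

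**Thompson sampling.** First consider any policy that pulls only $u$ and $u'$. By symmetry, $f(u)+f(u')$ is independent of $Y$. Condition on this sum and on $|Y|$. The laws of the history under the two signs of $Y$ have Kullback–Leibler divergence at most $TY^2/2$.

With probability more than $1/4$, we have $\delta/2\le|Y|\le\delta$. In that case, Pinsker's inequality shows that the worse node is pulled with probability at least $1/4$ in each round. Hence $\mathbb P(\Delta(a_t)\ge\delta/2)\ge1/16$.

Each action of Algorithm 1 has the same marginal law as $a_\star$. By (8), it ever leaves $\{u,u'\}$ with probability at most $TK^{-3\beta}\le1/32$. Couple it with the policy that follows it until it would leave, and pulls $u$ from then on. This gives $R_T\ge T\delta/64\asymp K^{\beta/2}$.

**A better policy.** Let $n=\lceil Kg^2\rceil\le T/2$. Make $n$ pulls at independent uniform nodes of $A$, and $n$ more in $A'$. The difference $\widehat X$ of the two empirical means satisfies $\mathbb E(\widehat X-X)^2=O(1/n)$. By (9), the estimate $\widehat Y=\sqrt K\tan\phi\cdot\widehat X$ has $\mathbb E|\widehat Y-Y|=O(\delta/g)$.

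In the remaining rounds, pull $u$ if $\widehat Y>0$ and $u'$ otherwise. This loses at most $|\widehat Y-Y|$ per round against the better of the two. Each exploration round costs $O(h)$ in expectation. With (8),

$$R_T^\star=O\big(nh+T\delta/g+TK^{-3\beta}\big)=O\big(K^{\beta/2}\sqrt{\log K}/g\big).$$

Since $D=O(K^{-1/2})$, the theorem follows. ∎

## 7. An example

Theorem 3 lets us bound the regret of SpectralTS by analyzing any convenient policy. Take the path on $\{0,\dots,N-1\}$ with $N=2^k$ and edge weights $w$. Let $\mu=0$ and $\Lambda=\mathcal L+we_0e_0^{\mathsf T}$. Then $f$ is a Gaussian random walk with step variance $1/w$.

**Corollary 14.** *On this path, $R_T\le C\ell^{15}\big(\sqrt{N/w}+\sqrt T\big)$.*

**Proof.** We bound $R_T^\star$ by dyadic elimination, following Grill et al. (2018) and Wang et al. (2022). Let $h_j=\sqrt{2^j/w}$, and let $B$ be a large constant multiple of $\sqrt\ell$. Start from $A_k=\{0\}$.

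At level $j=k,k-1,\dots$, pull each node of $A_j$ exactly $\lceil h_j^{-2}\rceil$ times. Keep the nodes whose empirical mean is within $3Bh_j$ of the largest. The set $A_{j-1}$ consists of the kept nodes $v$ and, if $j\ge1$, the nodes $v+2^{j-1}$. Stop after $T$ rounds.

With probability at least $1-T^{-2}$, all empirical means are accurate to $Bh_j$ and $|f(u)-f(v)|\le B\sqrt{|u-v|/w}$ for all $u,v$. By the Cauchy–Schwarz and Doob inequalities, the complementary event contributes $O(\sqrt{N/w})$ to the regret.

On the good event, the largest multiple of $2^{\max(j,0)}$ not exceeding $a_\star$ is kept at every level $j$. Kept nodes therefore have gap at most $6Bh_j$, and all nodes of $A_j$ have gap at most $10Bh_j$.

A standard Gaussian walk stays below $x\ge0$ for $n$ steps with probability at most $C(1+x)/\sqrt{n+1}$ (Lawler and Limic, 2010, Section 5.1). Apply this on both sides of each of the $n+1$ multiples of $2^{\max(j,0)}$. The expected number of them with gap at most $10Bh_j$ is at most

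$$CB^2\sum_{i=0}^n\frac1{\sqrt{(i+1)(n-i+1)}}\le C\ell.$$

Level $j$ thus costs at most $C\ell^{3/2}(h_j+h_j^{-1})$. The levels with $h_j<T^{-1/2}$ together cost at most $10B\sqrt T$. Summing gives $R_T^\star\le C\ell^{3/2}(\sqrt{N/w}+\sqrt T)$, and Theorem 3 applies. ∎

Suppose that $T\le N$. For $w=1$, the total regret is $\widetilde O(\sqrt N)$, while the first pull of any policy already costs order $\sqrt N$. For $w=N$, the prior variances are at most one and the regret is $\widetilde O(\sqrt T)$. Here $\gamma_T$ is of order $\sqrt T$, so the information-gain bound gives only $\widetilde O(T^{3/4})$.

## 8. Conclusion

Under the prior defined by the graph Laplacian, SpectralTS attains the Bayes-optimal regret up to a polylogarithmic factor, on every graph and at every horizon. The reason is the maximum principle, which limits how much any node can reveal about the likely maximizers. Higher powers of the Laplacian lack this property, and Thompson sampling can then lose a polynomial factor.

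Two questions remain open. The first is the smallest power of the logarithm in Theorem 3. The second is the threshold in $\beta$ for centered priors, since the example in Theorem 5 uses a nonzero mean.
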